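# GRAFT: Learning Every Mixture of Graph Laplacians in Quasi-Polynomial Time

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unlabelled signals that live on several graphs are commonly modelled as a mixture of Gaussians with Laplacian precision matrices. Existing guarantees for this model need a warm start, a small condition number, or time exponential in the number of graphs. For general Gaussian mixtures, the exponential cost is unavoidable for statistical query algorithms. We prove that the Laplacian constraint removes it. Every mixture of $K$ graph signal models on $p$ nodes can be learned to total variation error $\varepsilon$ in time $\exp(\mathrm{polylog}(pK/\varepsilon))$, with no assumption on separation, sparsity, edge weights, means or mixing weights. If the cluster overlaps are at most a fixed power of the smallest mixing weight, then quasi-polynomial time also suffices to recover the number of graphs, every Laplacian, and a nearly Bayes-optimal clustering. A statistical query lower bound shows that the first result cannot be made polynomial in that model. The main new tool is a graph inequality: polynomially many clipped diffusions on one graph test whether it spectrally dominates any other graph, up to a factor $O(\log^2p)$.**

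***Index Terms*—Graph Laplacian mixture, graph learning, signal clustering, density estimation, global guarantees.**

## I. Introduction

A collection of graph signals often comes from several populations, each with its own network and with no record of which signal belongs where. The graph Laplacian mixture model [2] describes this situation. Yuan *et al.* [1] fit it with a regularized EM algorithm, GRACGE, and prove geometric convergence up to a statistical error. Their theorem assumes that the number of graphs is known, that the clusters are separated almost surely, and that the iteration starts near the true Laplacians. It leaves open whether the model can be learned efficiently from the data alone.

General results on Gaussian mixtures do not settle this question. Statistical query (SQ) algorithms need $p^{\Omega(K)}$ resources to learn $K$ arbitrary Gaussians, because the components can be very thin in one hidden direction [5]. A small condition number excludes such directions and permits quasi-polynomial time [6]. Graphs, however, are badly conditioned. The Laplacian of a path has condition number of order $p^2$, and edge weights can make it arbitrarily large.

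We show that a graph can have thin directions but cannot hide them. This leads to an algorithm called **GRAFT** (**GR**aph **A**nchoring and **F**i**T**ting), with three guarantees.

First, GRAFT learns the density of every graph Laplacian mixture in time quasi-polynomial in $p$, $K$ and $1/\varepsilon$. The result also covers signed Laplacians and all totally positive Gaussian models.

Second, if the overlaps are at most a fixed power of the smallest mixing weight, GRAFT finds $K$ and estimates every graph to any accuracy. This condition involves neither the dimension nor the accuracy, and no initialization is needed.

Third, we prove that superpolynomial cost is necessary for SQ algorithms in the first problem.

Section II reviews earlier work and Section III sets up the problem. Section IV describes GRAFT, Section V states the guarantees, and Section VI concludes. The appendices contain all proofs.

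## II. Related Work

Alternating methods for mixtures of graphs appear in [2], [3]. The analyses of penalized EM in [1], [4] are local. Mixtures of discrete graphical models are learned under structural assumptions in [14]. A single attractive or walk-summable Gaussian model can be learned without a condition number bound [13].

For arbitrary Gaussian mixtures, the methods of [7], [8] are polynomial for fixed $K$ and at least exponential in $K$. The closest work is that of Chen and Kalavasis [6]. With smallest weight $\alpha$, they obtain time $p^{\mathrm{poly}(1/\alpha)\log(1/\varepsilon)}$ in general. When all covariance eigenvalues lie within a ratio $\kappa$, they obtain $p^{O(\kappa\log(1/\varepsilon)+\kappa^3\log^2(1/\alpha))}$. List decoding a general covariance costs $p^{\mathrm{poly}(1/\alpha)}$ [9]. Separated zero-mean mixtures can be clustered in time $\mathrm{poly}(p)$ times a triply exponential function of $1/\alpha$ [10]. Faster algorithms exist for spherical components [11], [12]. To our knowledge, no bound quasi-polynomial in both $p$ and $K$ was known for arbitrary Laplacians.

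Several of our tools are borrowed.

- Fitting squared Hermite expansions around crude estimates is due to [6]. Lemma 6 is a version that tolerates light components.
- Lemma 3 is a variant of list decoding from certified moments [15], [16]. It uses pair differences as in [17] and dependent random choice [18].
- Halving a regularizer along a chain of approximations comes from spectral sparsification [19].
- Local refinement at logarithmic separation follows the plan of [22], and the lower bound adapts the construction of [5].

Lemma 1 uses the classical decomposition of a Green's function over diffusion times. Its nearest relatives are the localization of electrical flows [20] and the test vectors for heavy edges in [21]. The main new ingredients are Lemma 1 and its use in Lemma 5 and Theorem 1.

*Notations:* $C,c$ are positive absolute constants that may change between occurrences. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|\cdot\|_{\mathrm F}$ is the Frobenius norm. We identify a law with its density. A law *dominates* $\beta P$ if it is at least $\beta P$ as a measure. We write $A\preceq_rB$ if $x^\top Ax\le x^\top Bx$ on a subspace of codimension at most $r$. Codimensions add when such relations are chained. For positive definite matrices, $A\preceq_rB$ is equivalent to $B^{-1}\preceq_rA^{-1}$.

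## III. Preliminaries and Problem Formulation

### A. Smooth Graph Signals

A smooth signal on a connected weighted graph with $p+1\ge3$ nodes is Gaussian, with the pseudo-inverse of the Laplacian as its covariance. Its node average is deterministic. We discard that average by subtracting the last entry from the others. The result is a Gaussian on $\mathbb R^p$ whose precision matrix is the Laplacian without its last row and column. This matrix lies in the closed convex cone

$$\mathcal W=\Big\{\textstyle\sum_z zz^\top:\ \text{the sum is finite and each }z\text{ has at most two nonzero entries}\Big\}.$$

A positive definite $L$ lies in $\mathcal W$ if and only if $\Delta L\Delta$ is diagonally dominant for some positive diagonal $\Delta$ [23]. One computes $\Delta$ from the bottom eigenvectors of the irreducible blocks of the matrix with entries $L_{aa}$ and $-|L_{ab}|$. Thus $\mathcal W$ contains the signed Laplacians and all positive definite M-matrices. For $\omega\ge1$, let

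$$\mathcal W_\omega=\{L\succ0:\ L^\circ\preceq L\preceq\omega L^\circ\text{ for some }L^\circ\in\mathcal W\}.$$

*Remark 1:* Every graph has $\omega=1$. This remains true with independent Gaussian sensor noise or unobserved nodes, since these amount to adding pendant nodes and taking Schur complements. Every matrix of condition number at most $\omega$ also lies in $\mathcal W_\omega$.

### B. Problem Formulation

We observe independent samples from

$$f=\sum_{k=1}^Kg_kf_k,\qquad f_k=\mathcal N(\mu_k,L_k^{-1}),\qquad L_k\in\mathcal W_\omega.\tag{1}$$

The first goal is to estimate $f$. The second is to estimate $K$ and all $(g_k,\mu_k,L_k)$. Running time counts samples and real operations, including elementary functions, eigendecompositions and random draws. Appendix B-G discusses the accuracy of the convex programs.

## IV. The GRAFT Algorithm

Call $\mathcal N(\nu,V)$ a *$D$-anchor* of $\mathcal N(\mu,\Sigma)$ if $m=V^{-1/2}(\mu-\nu)$ and $S=V^{-1/2}\Sigma V^{-1/2}$ satisfy

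$$\|m\|\le D,\qquad\|S-I\|_{\mathrm F}\le D,\qquad D^{-1}I\preceq S\preceq DI.\tag{2}$$

The difficult requirement is the lower bound on $S$, which says that no thin direction was missed.

A *trial of size $\ell$* is a randomized procedure that uses fresh samples, stops within time $\exp(\ell^{O(1)})$, and succeeds with probability at least $\exp(-\ell^{O(1)})$. For example, guessing an element of a set of size $\exp(\ell^{O(1)})$ is a trial. A sequence of $\ell^{O(1)}$ trials is again a trial, because the conditional success probabilities multiply.

*1) Anchoring:* One trial looks for an anchor of one component. It starts from a crude graph built from four samples. A first pass uses the data to approximate the covariance outside a few unknown directions. A second pass uses the graph structure, and no data, to find those directions.

*2) Density Fitting:* Repeated trials give Gaussians $Q_1,\dots,Q_J$. Let $\phi_j$ be the vector of orthonormal Hermite polynomials of $Q_j$ of degree at most $d$. For $A=(A_j)$ with $A_j\succeq0$ and $\sum_j\operatorname{tr}A_j=1$, put

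$$F_A=\sum_jQ_j\,\phi_j^\top A_j\phi_j,\qquad H=\sum_jQ_j\|\phi_j\|^2.$$

Each $F_A$ is a density, $F_A\le H$, and $\int H=N:=J\binom{p+d}{d}$. On fresh samples we solve the convex problem

$$\hat A\in\arg\max_A\sum_{i=1}^n\log\big(F_A(x_i)+\xi H(x_i)\big).\tag{3}$$

*3) Graph Extraction:* If the clusters overlap little, the Hessian of $-\log f$ at a typical sample is close to one of the $L_k$. We approximate it by interpolating $\log F_{\hat A}$, and then refine it.

> **Algorithm 1: GRAFT**
> 1. Repeat the trial of Theorem 1 to obtain $Q_1,\dots,Q_J$.
> 2. Solve (3) and output $\hat f=F_{\hat A}$.
> 3. If the graphs are requested, run Steps 2–4 of Appendix A-C.

## V. Theoretical Guarantees

### A. Key Ingredients

The lemmas are proved in Appendix B. The first one is the reason that thin directions cannot be hidden.

**Lemma 1 (Test Signals).** *From a positive definite $L\in\mathcal W$ one can compute, in polynomial time, a set $\mathcal T(L)$ of $O(p^3\log^2p)$ nonzero vectors with the following property. For every $L'\in\mathcal W$ and $\theta>0$,*

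$$h^\top L'h\le\theta\,h^\top Lh\ \ \forall h\in\mathcal T(L)\quad\Longrightarrow\quad L'\preceq\chi\theta L,\qquad\chi=C\log^2p.$$

The next three lemmas extract information from data that may be mostly outliers.

**Lemma 2 (Crude Graph).** *Suppose the sample law dominates $\alpha\mathcal N(\mu,L^{-1})$ with $L\in\mathcal W_\omega$. From four samples one can compute $\bar L\in\mathcal W$ such that, with probability at least $\alpha^4/2$,*

$$L\preceq\bar L\preceq\Lambda L,\qquad\Lambda=C\omega p^{10}.$$

**Lemma 3 (Decoding).** *Suppose the sample law dominates $\beta\mathcal N(m,\Sigma)$ with $\Sigma\preceq I$. Let $t\ge\log(p/\beta)$ be an integer. There are trials of size $O(t)$ that output:*

*(a) a vector $\hat m$ with $\|\hat m-m\|\le C\sqrt t$;*

*(b) if $m=0$, a symmetric matrix $\hat\Sigma$ with $\|\hat\Sigma-\Sigma\|_{\mathrm F}\le Ct$.*

**Lemma 4 (Wide Directions).** *Suppose the sample law dominates $\beta\mathcal N(0,\Sigma)$. Let a known $V\succ0$ satisfy $\Sigma\preceq\lambda V$ and $\Sigma\preceq_rV$, where $\lambda\ge2$. A trial of size $r\lambda+\log(2p/\beta)$ outputs $U$ with*

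$$\Sigma\preceq U\preceq_{r\lambda}c_1V,$$

*where $c_1\ge1$ is an absolute constant.*

The counterpart for precision matrices needs no samples.

**Lemma 5 (Thin Directions).** *Let $A\succ0$ be known. Suppose an unknown $L\in\mathcal W$ satisfies $A\preceq L\preceq\lambda A$ and $L\preceq_r\kappa A$, where $\kappa,\lambda,r\ge1$. A trial of size $r\lambda+\kappa+\log p$ outputs $A'$ with*

$$A'\preceq L\preceq324\,\kappa^2\chi A'.$$

The factor in this conclusion depends on neither $\lambda$ nor $r$. Errors therefore do not accumulate when the lemma is iterated.

**Lemma 6 (Fitting).** *Let $f=(1-\theta)f_\circ+\theta f'$, where $f'$ is any density and $f_\circ$ is a mixture of Gaussians that each have a $D$-anchor among $Q_1,\dots,Q_J$. For $0<\varepsilon\le1/2$, take*

$$d=\lceil9D^3+CD\log(D/\varepsilon)\rceil,\qquad\xi=c\varepsilon^2/N,\qquad n=\mathrm{poly}(N/\varepsilon).$$

*If $\theta\log(2/\xi)\le c\varepsilon^2$, then $\|F_{\hat A}-f\|_1\le\varepsilon$ with probability at least $0.98$.*

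### B. Main Results

Throughout, $\alpha,\varepsilon\in(0,1/2]$, the bound $\omega$ is known, and all exponents are absolute constants.

**Theorem 1 (Anchoring).** *Let $\ell=\omega+\log(p/\alpha)$. There is a trial of size $\ell$, depending only on $p,\alpha,\omega$, with the following property. If the sample law dominates $\alpha P$, where $P$ is Gaussian with precision in $\mathcal W_\omega$, then the trial outputs an $\ell^{O(1)}$-anchor of $P$.*

**Theorem 2 (Every Mixture Is Learnable).** *Given samples from any mixture (1) with at most $K$ components, GRAFT outputs a density $\hat f$ with $\|\hat f-f\|_1\le\varepsilon$, with probability at least $0.95$. Its running time, and the time to evaluate $\hat f$, are at most*

$$\exp\big((\omega+\log(pK/\varepsilon))^{O(1)}\big).$$

**Theorem 3 (Graphs and Clusters).** *There is an absolute constant $C_0$ with the following property. Suppose that in (1)*

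$$g_k\ge\alpha\ \text{ for all }k,\qquad\int\sqrt{f_jf_k}\le\alpha^{C_0}\ \text{ for all }j\ne k.\tag{4}$$

*Given $\alpha$ but not $K$, GRAFT runs in time $\exp((\omega+\log(p/(\alpha\varepsilon)))^{O(1)})$. With probability at least $0.9$ it returns exactly $K$ triples which, after relabelling, satisfy*

$$\|L_k^{-1/2}\hat L_kL_k^{-1/2}-I\|_{\mathrm F}\le\varepsilon,\qquad\|L_k^{1/2}(\hat\mu_k-\mu_k)\|\le\varepsilon,\qquad|\hat g_k/g_k-1|\le\varepsilon.$$

*The error of the classifier $\arg\max_k\hat g_k\hat f_k(x)$ exceeds the Bayes error by at most $\varepsilon$.*

In particular, each entry $[L_k]_{ab}$ is estimated within $\varepsilon\sqrt{[L_k]_{aa}[L_k]_{bb}}$. Thresholding therefore recovers the edge sets once $\varepsilon$ is small compared with the normalized edge weights.

*Remark 2:* Condition (4) has the right form for clustering. Take equal weights, a common graph, and whitened means that are orthogonal and of equal length. If the overlaps are $K^{-o(1)}$, the squared length is $o(\log K)$, and even the Bayes error tends to one.

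An SQ algorithm with tolerance $\tau$ sees the data only through expectations of functions bounded by one, each returned with an arbitrary error of at most $\tau$.

**Theorem 4 (Lower Bound).** *Let $p$ be odd. Suppose an SQ algorithm makes $q$ queries of tolerance $\tau$. Suppose it learns every mixture of at most $K$ smooth signal models on $p+1$ nodes to $L^1$ error $e^{-7K}$, with probability at least $2/3$. Then*

$$q/\tau^2\ge\tfrac13(cp/K)^K.$$

For $K=\lceil\log p\rceil$ the accuracy is inverse polynomial and the cost is $p^{\Omega(\log p)}$. So in the SQ model the bound of Theorem 2 cannot be replaced by a polynomial.

## VI. Conclusion

The Laplacian constraint changes the computational complexity of mixture learning. It replaces the exponential dependence on the number of components by a quasi-polynomial one, for all graphs and without a warm start.

The result has limits. The exponents are large, and the sample size is quasi-polynomial, so we make no claim for the regime $n\ll p$. For fixed $K$, the algorithms of [7], [8] are asymptotically faster. Without (4), the output is a density and need not be a mixture of $K$ graphs. Finding such a mixture in the same time remains open.

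## Appendix A: Proofs of Main Results

### A. Proof of Theorem 1

Let $P=\mathcal N(\mu,\Sigma)$ and $L=\Sigma^{-1}$, with $L^\circ\preceq L\preceq\omega L^\circ$ and $L^\circ\in\mathcal W$. We condition on the success of each step in turn. Take $\bar L$ from Lemma 2, and put $\bar\Sigma=\Lambda\bar L^{-1}$, so that $\Sigma\preceq\bar\Sigma\preceq\Lambda\Sigma$. Let $T=\lceil\log_2(\omega\Lambda)\rceil=O(\ell)$.

*Step 1: covariance pass.* Let $\Sigma_j=\Sigma+2^{-j}\bar\Sigma$. Given two samples $x,x'$, add independent $\mathcal N(0,2^{-j}\bar\Sigma)$ noise to $(x-x')/\sqrt2$. The resulting law dominates $\alpha^2\mathcal N(0,\Sigma_j)$. With $\kappa_0=3c_1$, we construct matrices $U_j$ such that

$$\Sigma_j\preceq U_j\preceq_{r_j}\kappa_0\Sigma_j,\qquad r_j=O(j\ell^2).\tag{5}$$

Start with $U_0=2\bar\Sigma$. At step $j$, change coordinates so that $U_{j-1}=I$, and put $\delta=1/(2\kappa_0)$. Since $\Sigma_j\preceq\Sigma_{j-1}\preceq2\Sigma_j$, we have $\Sigma_j\preceq I$ and $\delta I\preceq_{r_{j-1}}\Sigma_j$.

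Lemma 3(b), followed by projection onto the positive semidefinite cone, gives $\hat\Sigma\succeq0$ with $\|\hat\Sigma-\Sigma_j\|_{\mathrm F}\le C\ell$. At most $r'=\lceil(C\ell/\delta)^2\rceil$ eigenvalues of this difference exceed $\delta$ in absolute value. Hence $V=\hat\Sigma+\delta I$ satisfies

$$\Sigma_j\preceq2\kappa_0V,\qquad\Sigma_j\preceq_{r'}V,\qquad V\preceq_{r'}\Sigma_j+2\delta I\preceq_{r_{j-1}}3\Sigma_j.$$

Lemma 4 now gives (5), with $r_j=r_{j-1}+(1+2\kappa_0)r'$.

At the end, $\Sigma\preceq\Sigma_T\preceq2\Sigma$. So $A=U_T^{-1}/\omega$ satisfies

$$A\preceq L^\circ\preceq_r2\kappa_0\omega A,\qquad r=O(\ell^3).\tag{6}$$

*Step 2: precision pass.* Let $M_j=L^\circ+2^{-j}\bar L$, which lies in $\mathcal W$. Put $\kappa=4\kappa_0\omega$ and $\lambda_0=324\kappa^2\chi$. We construct matrices $A_j$ such that

$$A_j\preceq M_j\preceq\lambda_0A_j.\tag{7}$$

Start with $A_0=\bar L$. At step $j$, set

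$$\tilde A=\tfrac14A_{j-1}+\tfrac12(A+2^{-j}\bar L).$$

From $M_j\preceq M_{j-1}\preceq2M_j$ and (6) we get

$$\tilde A\preceq M_j\preceq4\lambda_0\tilde A,\qquad M_j\preceq_r\kappa\tilde A.$$

Lemma 5 gives (7). Finally $L^\circ\preceq M_T\preceq2L^\circ$, so $A'=A_T/2$ satisfies $A'\preceq L\preceq\lambda_1A'$ with $\lambda_1=2\omega\lambda_0=\ell^{O(1)}$.

*Step 3: the anchor.* Change coordinates so that $A'=I$. Then $\lambda_1^{-1}I\preceq\Sigma\preceq I$. Lemma 3(a) gives $\nu$ with $\|\nu-\mu\|\le C\sqrt\ell$. Apply Lemma 3(b) to the differences $(x-x')/\sqrt2$, and project its output onto the convex set $\{\lambda_1^{-1}I\preceq V\preceq I\}$. This gives $V$ in that set with $\|V-\Sigma\|_{\mathrm F}\le C\ell$. Then (2) holds with $D=C\lambda_1\ell$.

We used $O(\ell)$ trials, each of size $\ell^{O(1)}$. □

### B. Proof of Theorem 2

Let $\alpha=(\varepsilon/(\omega pK))^{C_1}$ and $\ell=\omega+\log(p/\alpha)$. Repeat the trial of Theorem 1 independently $J=\exp(\ell^{O(1)})$ times. With probability at least $0.99$, every component of weight at least $\alpha$ receives an $\ell^{O(1)}$-anchor. The other components have total weight $\theta\le K\alpha$.

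In Lemma 6, both $\log N$ and $\log(2/\xi)$ are $\ell^{O(1)}$, with an exponent independent of $C_1$. A large enough constant $C_1$ therefore gives $\theta\log(2/\xi)\le c\varepsilon^2$, and Lemma 6 completes the proof. □

### C. Proof of Theorem 3

We use three facts about Gaussian measures. Here "quadratic" means a polynomial of degree at most two.

**(G1)** A nonzero quadratic $u$ satisfies $\Pr(|u|\le\theta\|u\|_2)\le C\sqrt\theta$ [24].

**(G2)** A quadratic satisfies $\|u\|_s\le(s-1)\|u\|_2$ for $s\ge2$ [25]. If $\|u\|_2\le c$, summing the exponential series gives $\|e^u-1\|_4\le C\|u\|_2$ and $\|e^u-1-u\|_2\le C\|u\|_2^2$.

**(G3)** Let $P=\mathcal N(m,S)$ and $Q=\mathcal N(0,I)$. Under $P$, the function $\log(P/Q)$ has mean $\frac12(\operatorname{tr}(S-I)-\log\det S+\|m\|^2)$ and variance $\frac12\|S-I\|_{\mathrm F}^2+m^\top Sm$.

A *candidate* is a pair of a weight $\tilde g$ and a Gaussian $\tilde f$. Its distance to component $k$ is

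$$d_k=\big\|\log\big(g_kf_k/(\tilde g\tilde f)\big)\big\|_{L^2(\tilde f)}.$$

By (G3), $d_k$ and the sum of the three errors in Theorem 3 are within constant factors whenever either is small. By (G2), we then also have $\|g_kf_k-\tilde g\tilde f\|_1\le Cg_kd_k$.

Write $\alpha^{C_0}=e^{-B}$ and $\zeta=e^{-B/8}$, and note that $K\le1/\alpha$. By the choice of $C_0$, we can make $\zeta$ smaller than any fixed power of $\alpha$. Put $h=\zeta/(Cp\Lambda)^2$. Theorem 2 provides $\hat f$ with $\|\hat f-f\|_1\le h^6$. Hence

$$|\log\hat f-\log f|\le2h^3\quad\text{outside a set of $f$-measure at most }h^3.\tag{8}$$

*Step 1: $\log f$ is locally almost quadratic.* Fix $k$. For the analysis, use coordinates in which $f_k=\mathcal N(0,I)$. For $j\ne k$, let $q_j=\log(f_k/f_j)$ and $\Delta_j=\|q_j\|_{L^2(f_k)}$. The Hermite expansion gives $\|\nabla^2q_j\|_{\mathrm F}^2\le2\Delta_j^2$ and $\mathbb E\|\nabla q_j\|^2\le2\Delta_j^2$. Also,

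$$\Pr(q_j\le B)\le e^{B/2}\,\mathbb Ee^{-q_j/2}\le e^{-B/2}.$$

Take $\theta=c\alpha^2$. By (G1), Markov's inequality and a union bound, with probability $0.99$ a sample $x\sim f_k$ has $q_j(x)\ge\max(B,\theta\Delta_j)$ and $\|\nabla q_j(x)\|\le\Delta_j/\theta$ for all $j\ne k$.

On the ball of radius $\theta^2/4$ around such an $x$, it follows that

$$q_j\ge q_j(x)/2,\qquad\|\nabla q_j\|\le2q_j(x)/\theta^2,\qquad\|\nabla^2q_j\|_{\mathrm F}\le q_j(x)/\theta^2.$$

So all derivatives of orders $0$ to $3$ of $\Psi=\sum_{j\ne k}(g_j/g_k)e^{-q_j}$ have Frobenius norm at most

$$C\alpha^{-1}\theta^{-6}\sup_{s\ge B}s^3e^{-s/2}\le c\zeta.$$

On this ball, the same derivatives of $\varphi=\log f-\log(g_kf_k)=\log(1+\Psi)$ therefore have norm at most $\zeta$.

*Step 2: generating candidates.* Run Lemma 2. Let $v_1,\dots,v_p$ be the columns of $\bar L^{-1/2}$, and let $v_0=0$. For a sample $x$, let $\pi_x$ be the unique quadratic that agrees with $\log\hat f$ at the points $x+h(v_a+v_b)$, $0\le a\le b\le p$. Draw fresh samples $x,x'$ and set

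$$\tilde L=-\nabla^2\pi_x,\qquad\tilde\mu=x'+\tilde L^{-1}\nabla\pi_{x'}(x').$$

Guess $\tilde g$ from $\{\alpha e^{i\zeta}:i\in\mathbb Z\}\cap[\alpha,1]$. Discard the attempt if it does not define a Gaussian.

With probability at least $\alpha^6/2$, Lemma 2 succeeds for component $k$ and both $x,x'$ come from $f_k$. Condition on this. In the coordinates of Step 1, the matrix $(v_1,\dots,v_p)$ has singular values in $[\Lambda^{-1/2},1]$. Each of the at most $2p^2$ interpolation points has a law within total variation $h$ of $f_k$. Thus the inequality in (8) holds at all of them, except with probability $2p^2(h+h^3/\alpha)\le0.01$.

Suppose this and the event of Step 1 both hold. At the interpolation points, $\log\hat f$ then equals $\log(g_kf_k)$ plus the second-order Taylor polynomial of $\varphi$ at $x$, up to $O(h^3)$. Interpolating this error changes the gradient at $x$ and the Hessian by at most $Cp\Lambda h\le\zeta$. The same holds for $x'$, so

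$$\|\tilde L-I\|_{\mathrm F}\le2\zeta,\qquad\|\nabla\pi_{x'}(x')+x'\|\le2\zeta.$$

Since $x'$ is independent of $\tilde L$, we have $\|(I-\tilde L^{-1})x'\|\le C\zeta$ except with probability $0.01$. Then $\|\tilde\mu\|\le C\zeta$.

One attempt thus gives $d_k\le C\zeta$ with probability $\alpha^{O(1)}$. After $\alpha^{-O(1)}$ attempts, every component has such a candidate with probability $0.99$.

*Step 3: selection.* For each candidate, estimate within $0.1$, by simulation, the $\tilde f$-probability of the event

$$|\log\hat f-\log(\tilde g\tilde f)|\le\sqrt\zeta.\tag{9}$$

Accept the candidate if the estimate is at least $0.8$. If $d_k\le C\zeta$, then (8), Step 1 and Markov's inequality show that (9) has probability at least $0.9$. Such a candidate is accepted.

For the converse, note that

$$\int\big(f-\max_jg_jf_j\big)\le\sum_{j<k}\int\sqrt{g_jg_kf_jf_k}\le Ke^{-B}.$$

Together with (8), this shows that $|\log\hat f-\log\max_jg_jf_j|\le\sqrt\zeta$ outside a set of $\hat f$-measure $2\zeta$. On the event (9) we have $\tilde f\le2\hat f/\alpha$, so the exceptional set accounts for at most $4\zeta/\alpha\le0.2$ of its probability.

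For an accepted candidate, (9) has probability at least $0.7$. So for some $k$, the inequality $|\log(g_kf_k/(\tilde g\tilde f))|\le2\sqrt\zeta$ has $\tilde f$-probability at least $\alpha/2$. By (G1),

$$d_k\le\delta_0:=C\sqrt\zeta/\alpha^2.$$

Two accepted Gaussians therefore have overlap above $0.9$ if they are close to the same component, and below $0.1$ otherwise. The overlap has a closed form. Keeping one candidate from each group leaves exactly $K$.

*Step 4: refinement.* Let $(\tilde g_k,\tilde f_k)$ be the current candidates, and put

$$u_k=\log\frac{g_kf_k}{\tilde g_k\tilde f_k},\qquad\delta=\max_k\|u_k\|_{L^2(\tilde f_k)}\le\delta_0,\qquad\tilde F=\sum_j\tilde g_j\tilde f_j,\qquad\Gamma_j=\frac{\tilde g_j\tilde f_j}{\tilde F}.$$

Then

$$f/\tilde F-1-u_k=(e^{u_k}-1-u_k)+\sum_{j\ne k}\Gamma_j(e^{u_j}-e^{u_k}).$$

We have $\Gamma_j^2\tilde f_k\le(2/\alpha)\min(\tilde f_j,\tilde f_k)$ and $\int\min(\tilde f_j,\tilde f_k)\le e^{-B}+C\delta$. Cauchy–Schwarz and (G2) give

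$$\|f/\tilde F-1-u_k\|_{L^2(\tilde f_k)}\le C\delta^2+C\alpha^{-3/2}(e^{-B}+\delta)^{1/4}\delta\le\delta/8.\tag{10}$$

Hence the projection of $f/\tilde F-1$ onto the quadratics in $L^2(\tilde f_k)$ is within $\delta/8$ of $u_k$. Its coefficient on a unit quadratic $\psi$ is $\mathbb E_f[\Gamma_k\psi/\tilde g_k]-\mathbb E_{\tilde f_k}\psi$. The second term is known. The variable in the first has second moment at most $\mathbb E_{\tilde f_k}[(f/\tilde F)\psi^2]/\tilde g_k\le C/\alpha$, by (10) and (G2).

Put $\varepsilon'=\min(c\varepsilon,\delta_0)$. With $\mathrm{poly}(p/(\alpha\varepsilon))$ fresh samples we obtain a quadratic $\hat u_k$ within $\delta/8+\varepsilon'/8$ of $u_k$. Replace $\tilde g_k\tilde f_k$ by the weighted Gaussian $e^{\hat u_k}\tilde g_k\tilde f_k$. The new log-ratio is $u_k-\hat u_k$. By (G2), the change of measure at most doubles the norm of a quadratic. So the new value of $\delta$ is at most $(\delta+\varepsilon')/4$.

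After $O(\log(1/\varepsilon'))$ rounds, $\delta\le\varepsilon'$. The sample sizes can be chosen so that all estimates in Steps 3 and 4 hold together with probability $0.99$. This proves the parameter bounds. The excess classification error is at most $\sum_k\|g_kf_k-\hat g_k\hat f_k\|_1\le C\varepsilon'\le\varepsilon$. □

### D. Proof of Theorem 4

Let $m=p+1$, and work in the subspace $\mathbf 1^\perp\subset\mathbb R^m$. The standard Gaussian $\gamma$ on it is the signal model of the complete graph with Laplacian $L_0=I-\mathbf1\mathbf1^\top/m$. For $v\in\{\pm m^{-1/2}\}^m$ with $v\perp\mathbf1$, the matrix $L_v=L_0+vv^\top$ is the Laplacian of a complete bipartite graph with edge weights $2/m$.

Let $(a_k,g_k)$ be the $K$-point Gauss–Hermite rule for $\mathcal N(0,1)$. Its nodes are the zeros of $He_K$, they satisfy $|a_k|\le2\sqrt K$, and the rule is exact below degree $2K$. Put

$$f_v=\sum_kg_k\,\mathcal N(a_kv/\sqrt2,L_v^\dagger).$$

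Then $f_v/\gamma=\rho(v^\top x)$ for a function $0\le\rho\le\sqrt2e^{2K}$. The normalized Hermite coefficients of $\rho$ are $b_d=2^{-d/2}\sum_kg_kHe_d(a_k)/\sqrt{d!}$. They vanish for $1\le d<2K$. Exactness on $He_{2K}-He_K^2$ gives $|b_{2K}|=2^{-K}K!/\sqrt{(2K)!}\ge4^{-K}$. Therefore

$$\|f_v-\gamma\|_1\ge b_{2K}^2/\|\rho-1\|_\infty\ge e^{-6K}.\tag{11}$$

In $L^2(\gamma)$,

$$|\langle f_v/\gamma-1,\ f_{v'}/\gamma-1\rangle|=\Big|\sum_{d\ge2K}b_d^2(v^\top v')^d\Big|\le\sqrt2e^{2K}(v^\top v')^{2K}.$$

For uniform $v'$, Hoeffding's inequality for sampling without replacement gives $\mathbb E(v^\top v')^{2K}\le(CK/m)^K$. By the row-sum bound, the Gram operator of this family has norm at most $(CK/m)^K$. So every query $|\psi|\le1$ satisfies

$$\mathbb E_v(\mathbb E_{f_v}\psi-\mathbb E_\gamma\psi)^2\le(CK/m)^K.$$

Let the oracle answer $\mathbb E_\gamma\psi$ whenever this is allowed. For uniform $v$, the runs on $f_v$ and on $\gamma$ differ with probability at most $q\tau^{-2}(CK/m)^K$. By (11), no output is correct for both. This probability must therefore be at least $1/3$. □

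## Appendix B: Proofs of the Key Ingredients

### A. Proof of Lemma 1

Positive diagonal scaling preserves $\mathcal W$, so we may assume that $L$ is diagonally dominant. Then

$$\mathcal E(u):=u^\top Lu=\sum_{b\in\mathcal B}w_b\langle b,u\rangle^2,\qquad w_b\ge0,\qquad\mathcal B=\{e_a\}\cup\{e_a\pm e_{a'}:a\ne a'\}.$$

Let $\psi$ be odd, nondecreasing and 1-Lipschitz, and apply it entrywise. Each $\langle b,\psi(u)\rangle$ is $\langle b,u\rangle$ times a number in $[0,1]$. Hence

$$\mathcal E(\psi(u))\le\psi(u)^\top Lu\le\mathcal E(u).\tag{12}$$

Let $R_t=(I+tL)^{-1}$. Diagonal dominance gives $\|(I+tL)u\|_\infty\ge\|u\|_\infty$, so every row of $R_t$ has absolute sum at most one.

*The test signals.* Put $\rho_b=b^\top L^{-1}b$ and $M=32p^2$. Define

$$T_b=\{t\in2^{\mathbb Z}:\rho_b/M\le t\le M\rho_b\},\qquad T=\bigcup_{b\in\mathcal B}T_b,\qquad\mathcal S=\{1,\tfrac12,\dots,2^{-\lceil\log_2p\rceil}\}.$$

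For $t\in T$, $i\in[p]$ and $s\in\mathcal S$, let $h_{t,i,s}$ be $R_te_i$ with its entries clipped to $[-s,s]$. These vectors form $\mathcal T(L)$. Since $LR_te_i=(e_i-R_te_i)/t$, inequality (12) gives

$$\mathcal E(h_{t,i,s})\le t^{-1}h_{t,i,s}^\top(e_i-R_te_i)\le s/t.\tag{13}$$

*One diffusion time.* Write $L'=\sum_zzz^\top$ with 2-sparse $z$. Fix $z$ and $t\in T$. Let $s_i$ be the least element of $\mathcal S$ that is at least $\max_{a\in\operatorname{supp}z}|[R_t]_{ai}|$. It is at most twice this maximum plus $1/p$, so the row-sum bound gives $\sum_is_i\le5$.

Clipping at $s_i$ does not change $R_te_i$ on the support of $z$. By Cauchy–Schwarz, every vector $y$ satisfies

$$\langle z,R_ty\rangle^2=\Big(\sum_iy_i\langle z,h_{t,i,s_i}\rangle\Big)^2\le5\sum_iy_i^2\sum_{s\in\mathcal S}\frac{\langle z,h_{t,i,s}\rangle^2}{s}.$$

Sum over $z$, and use the hypothesis and (13):

$$\sum_z\langle z,R_ty\rangle^2\le5\theta|\mathcal S|\,\|y\|^2/t.\tag{14}$$

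*Each $z$ involves few diffusion times.* We first show that

$$\|L^{-1}b\|_\infty\le\rho_b\qquad(b\in\mathcal B).\tag{15}$$

The vector $u=L^{-1}b$ is the unique maximizer of $2\langle b,u\rangle-\mathcal E(u)$. Write $\rho_b=\langle b,u\rangle=u_a-y$, where $y$ is $0$ or $\mp u_{a'}$. Let $\psi(0)=0$, and let $\psi'$ be the indicator of $[y,u_a]\cup[-u_a,-y]$. Then $\psi$ is odd, $|\psi|\le\rho_b$, and $\langle b,\psi(u)\rangle=\rho_b$. By (12) and uniqueness, $u=\psi(u)$. This proves (15).

Consequently $\|R_tb\|^2\le\min(2,p\rho_b^2/t^2)$. Summing over dyadic $t$ gives

$$\sum_{t\notin T_b}t\|R_tb\|^2\le(4+2p)\rho_b/M\le4p\rho_b/M.$$

Any 2-sparse $z$ can be written as $\pm(\beta_1e_a+\beta_2b)$ with $b=e_a\pm e_{a'}$ and $\beta_1,\beta_2\ge0$. Applying (15) to $e_a$ gives $b^\top L^{-1}e_a\ge0$. Thus $z^\top L^{-1}z\ge\beta_1^2\rho_{e_a}+\beta_2^2\rho_b$. With $T_z=T_{e_a}\cup T_b$, we obtain

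$$|T_z|\le C\log p,\qquad\sum_{t\notin T_z}t\|R_tz\|^2\le\frac{8p}{M}\,z^\top L^{-1}z.\tag{16}$$

*Combining the times.* Let $\lambda$ be the largest eigenvalue of $L^{-1}L'$. Choose $u$ with $\mathcal E(u)=1$ and $u^\top L'u=\lambda$. The identity $tR_tR_{2t}=2tR_{2t}-tR_t$ telescopes to $L^{-1}=\sum_{t\in2^{\mathbb Z}}tR_tR_{2t}$. Put $y_t=R_{2t}Lu$. Since $R_{2t}^2\preceq R_tR_{2t}$,

$$u=\sum_ttR_ty_t,\qquad\sum_tt\|y_t\|^2\le1.$$

Splitting the sum at $T_z$ and applying Cauchy–Schwarz to each part gives

$$\langle z,u\rangle^2\le2|T_z|\sum_{t\in T}t^2\langle z,R_ty_t\rangle^2+2\sum_{t\notin T_z}t\|R_tz\|^2.$$

Sum over $z$, using (14), (16) and $\operatorname{tr}(L^{-1}L')\le p\lambda$. The result is $\lambda\le C\theta\log^2p+\lambda/2$, which proves the lemma. □

### B. Proof of Lemma 2

With probability at least $\alpha^4$, all four samples come from the Gaussian. Their scaled differences $y,y'$ are then independent with law $\mathcal N(0,\Sigma)$, where $\Sigma=L^{-1}$. For a pair of indices $I$, put $S_I=y_Iy_I^\top+y_I'y_I'^\top$.

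Each $S_I$ equals $\Sigma_{II}^{1/2}GG^\top\Sigma_{II}^{1/2}$ for a standard Gaussian $2\times2$ matrix $G$. The singular values of $G$ lie in $[u,1/u]$ except with probability $Cu$. Take $u=c/p^2$. With probability at least $1/2$, all pairs satisfy $u^2\Sigma_{II}\preceq S_I\preceq u^{-2}\Sigma_{II}$.

Regard $2\times2$ blocks as $p\times p$ matrices padded with zeros. We have

$$v^\top\Sigma_{II}^{-1}v=\min\{x^\top Lx:x_I=v\}.$$

So $\Sigma_{II}^{-1}\preceq L$, and every block on $I$ that is $\preceq L$ is also $\preceq\Sigma_{II}^{-1}$. The matrix $L^\circ$ is a sum of such blocks, one per pair. Hence

$$L/\omega\preceq L^\circ\preceq\sum_I\Sigma_{II}^{-1}\preceq p^2L.$$

The matrix $\bar L=\omega u^{-2}\sum_IS_I^{-1}$ has the required properties. □

### C. Proof of Lemma 3

For a sample $x$, let $Y=x$ in case (a). In case (b), let $Y=xx^\top$, viewed in the Euclidean space of symmetric matrices. We estimate the mean of $Y$ under the Gaussian component. For a form $F$ of degree $2t$, define the norm

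$$\|F\|_*=\min\{\|T\|:F(v)=\langle v^{\otimes t},Tv^{\otimes t}\rangle\text{ for all }v\}.$$

Then $|F(v)|\le\|F\|_*\|v\|^{2t}$, and an upper bound on $\|F\|_*$ is a semidefinite constraint.

*Moments.* Let $F_0(v)=\mathbb E\langle v,Y-Y'\rangle^{2t}$ for independent copies from the Gaussian component. In case (a), $F_0=2^t(2t-1)!!\,(v^\top\Sigma v)^t$, so $\|F_0\|_*\le(2t)^t$.

In case (b), $\langle v,Y-Y'\rangle=2z^\top Bz'$, where $z,z'$ are independent standard Gaussians and $B=\Sigma^{1/2}v\Sigma^{1/2}$. By Wick's formula, $4^{-t}F_0$ is a sum of $((2t-1)!!)^2$ products of traces of even powers of $B$. Each product equals $\langle B^{\otimes t},\Pi B^{\otimes t}\rangle$ for a permutation $\Pi$ of the $2t$ indices. The map $v\mapsto B$ is a contraction, so $\|F_0\|_*\le(2t)^{2t}$.

Let $\sigma=2\sqrt{2t}$ in case (a) and $\sigma=4t$ in case (b). Draw $n=\lceil(Cpt)^{4t}/\beta\rceil=e^{O(t^2)}$ samples, and let $S$ index those from the Gaussian component. Given $S$, the average of $(Y_i-Y_j)^{\otimes2t}$ over distinct pairs in $S$ has expected squared Frobenius error at most $2(2p+16t)^{4t}/|S|$. So with probability at least $1/2$, all of the following hold:

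- $|S|\ge\beta n/2$;
- the average $\bar Y_S$ is within $1$ of the target mean;
- the uniform distribution $w^*$ on $S\times S$ satisfies

$$\Big\|\sum_{i,j}w_{ij}\langle\cdot,Y_i-Y_j\rangle^{2t}\Big\|_*\le\sigma^{2t}.\tag{17}$$

*A graph on the samples.* Put $q=\lceil\log_2(4n)\rceil$ and $\delta=1/(16q)$. Maximize $\sum_{i,j}\log(\delta+n^2w_{ij})$ over the probability distributions $w$ on $[n]^2$ that satisfy (17). First-order optimality gives

$$\sum_{i,j}\frac{w^*_{ij}}{\delta+n^2w_{ij}}\le\sum_{i,j}\frac{w_{ij}}{\delta+n^2w_{ij}}\le1.\tag{18}$$

Write $i\to j$ if $n^2w_{ij}\ge\delta$. By (18), this holds for all but a fraction $2\delta$ of $S\times S$.

*Rounding.* Draw $i_1,\dots,i_q$ uniformly from $[n]$. Let $G=\{j:i_l\to j\text{ for all }l\}$, and output the average $\bar Y_G$. With probability at least $(\beta/2)^q=e^{-O(t^3)}$, all the $i_l$ lie in $S$. Condition on this.

Then $\mathbb E|S\setminus G|\le|S|/8$. Also, an index with fewer than $|S|/2$ predecessors in $S$ enters $G$ with probability at most $2^{-q}$. So with probability at least $1/2$, we have $|G|\ge|S|/2$ and every $j\in G$ has at least $|S|/2$ predecessors in $S$.

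Choose $j$ uniformly from $G$, then $i$ uniformly among its predecessors in $S$. Choose $i'$ independently and uniformly from $S$. The law of $(i,j)$ is at most $16w/(\beta^2\delta)$, and the law of $(i,i')$ is at most $2w^*$. By (17), every unit vector $v$ satisfies

$$|\langle v,\bar Y_G-\bar Y_S\rangle|\le\mathbb E|\langle v,Y_j-Y_i\rangle|+\mathbb E|\langle v,Y_i-Y_{i'}\rangle|\le\sigma\Big(\frac{16}{\beta^2\delta}\Big)^{1/(2t)}+2\sigma\le C\sigma.$$

This proves both parts. □

### D. Proof of Lemma 4

Change coordinates so that $V=I$. Let $E$ be the span of the eigenvectors of $\Sigma$ with eigenvalue above $2$, so that $\dim E\le r$. Write $\Sigma=\Sigma_E+\Sigma_\perp$ accordingly, and let $\Pi$ denote orthogonal projection. Put $t=\lceil r\log\lambda+\log(p/\beta)\rceil$.

In one dimension, for $s\ge2$, completing the square gives $\mathcal N(m,1)\le\sqrt s\,e^{m^2/s}\mathcal N(0,s)$. Hence every $u$ in the ellipsoid $\mathcal U=\{\Sigma_E^{1/2}z:\|z\|\le1\}$ satisfies

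$$\mathcal N(0,\Sigma)\ge\lambda^{-r/2}e^{-t}\,\mathcal N(\sqrt t\,u,\ \Pi_E+\Sigma_\perp).$$

The covariance on the right is at most $2I$. Apply Lemma 3(a), with parameter $2t$, to the samples divided by $\sqrt2$, and rescale the output. We obtain a single procedure which, for each fixed $u\in\mathcal U$, is a trial for finding $\hat u$ with $\|\hat u-u\|\le c_0$. Here $c_0$ is absolute.

Start from the subspace $W=\{0\}$. Guess whether some $u\in\mathcal U$ has distance more than $c_0+1$ from $W$. If so, run the procedure, count it as successful if it approximates that $u$, and add $\hat u$ to $W$. The new unit direction $e\perp W$ satisfies

$$e^\top\Sigma_Ee\ge\langle e,u\rangle^2\ge(c_0+1)^2-c_0^2\ge1.$$

Since $\operatorname{tr}\Sigma_E\le r\lambda$, there are at most $r\lambda$ rounds. At the end, the quadratic form of $\Sigma$ is at most $(c_0+1)^2+2$ on unit vectors of $W^\perp$. Therefore $\Sigma\preceq U:=c_1I+2\lambda\Pi_W$, with $c_1=2(c_0+1)^2+4$. □

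### E. Proof of Lemma 5

Change coordinates so that $A=I$, and transform $\mathcal W$ and the test signals accordingly. Lemma 1 is unaffected. Normalize all test signals to unit length. Consider the convex program

$$\text{minimize }\|Z\|_{\mathrm F}\quad\text{subject to}\quad Z\succeq0,\quad X\in\mathcal W,\quad Z+\tfrac12I\preceq X\preceq Z+2\kappa I.\tag{19}$$

Let $Z_*$ be the positive part of $L-\kappa I$. The pair $(Z_*,L)$ is feasible, and $\|Z_*\|_{\mathrm F}^2\le r\lambda^2$.

*Finding the subspace.* Given a solution $(Z,X)$, guess whether some $h\in\mathcal T(X)$ satisfies $h^\top Z_*h\ge h^\top Zh+2$. If so, guess such an $h$, require all later solutions $Z'$ to satisfy $h^\top Z'h\ge h^\top Zh+1$, and solve again.

When the guesses are right, $(Z_*,L)$ stays feasible. The new solution $Z'$ lies in a convex set in which $Z$ has least norm, so

$$\|Z'\|_{\mathrm F}^2\ge\|Z\|_{\mathrm F}^2+\|Z'-Z\|_{\mathrm F}^2\ge\|Z\|_{\mathrm F}^2+1.\tag{20}$$

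There are thus at most $r\lambda^2$ rounds, each with polynomially many choices. At the end, every $h\in\mathcal T(X)$ satisfies

$$h^\top Lh\le\kappa+h^\top Z_*h\le\kappa+2+h^\top Zh\le6\kappa\,h^\top Xh.$$

Lemma 1 gives $L\preceq6\kappa\chi(Z+2\kappa I)$. Let $E$ be the span of the eigenvectors of $Z$ with eigenvalue above $1$. Then $\dim E\le r\lambda^2$, and

$$w^\top Lw\le\kappa'\|w\|^2\quad(w\in E^\perp),\qquad\kappa'=18\kappa^2\chi.$$

*Guessing on the subspace.* The compression $L_E$ of $L$ to $E$ lies between $I$ and $\lambda I$. Guess the entries of $L_E+\frac12I$, in an orthonormal basis, within $1/(4\dim E)$. This gives $G$ with $L_E\preceq G\preceq2L_E$.

For $x=y+w$ with $y\in E$ and $w\in E^\perp$, define $x^\top Bx=y^\top Gy+\kappa'\|w\|^2$. Then

$$x^\top Lx\le2y^\top Ly+2w^\top Lw\le2x^\top Bx.$$

Conversely, $\|w\|^2\le x^\top Lx$ and $y^\top Ly\le2x^\top Lx+2\kappa'\|w\|^2$. These give $B\preceq9\kappa'L$. The matrix $A'=B/(9\kappa')$ therefore satisfies $A'\preceq L\preceq18\kappa'A'$. □

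### F. Proof of Lemma 6

*Approximation.* Take a component $P$ with anchor $Q$. Choose coordinates in which $Q=\mathcal N(0,I)$ and $P=\mathcal N(m,\operatorname{diag}(s_i))$. Let $a_j$ be the squared norm of the degree-$j$ Hermite part of $\sqrt{P/Q}$.

For $|z|<1$, the sum $\sum_ja_jz^j$ is the expected product of the values of $\sqrt{P/Q}$ at two $z$-correlated standard Gaussians. With $\tau_i=(s_i-1)/(s_i+1)$, this Gaussian integral equals

$$\prod_i\sqrt{\frac{1-\tau_i^2}{1-\tau_i^2z^2}}\ \exp\Big(\frac{m_i^2(z-1)}{2(1+s_i)(1-\tau_iz)}\Big).$$

By (2), $|\tau_i|\le1-1/D$. The identity therefore extends analytically to $z=1+1/(2D)$, where $1-|\tau_i|z\ge1/(2D)$. At this point the logarithm of the product is at most $\sum_i(2\tau_i^2+m_i^2/2)\le3D^2$. Hence

$$\sum_{j>d}a_j\le e^{3D^2-d/(3D)}\le\eta^2,$$

where $\eta$ is any prescribed fixed power of $\varepsilon/D$.

Let $\psi$ be the truncation at degree $d$, normalized in $L^2(Q)$. Put $\bar P=(1-\eta)\psi^2Q+\eta Q$. Then $\|P-\bar P\|_1\le5\eta$. Use the inequality $\log_+y\le(1-1/y)_+(1+\log_+y)$, Cauchy–Schwarz and (G3) to get

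$$\mathbb E_P\log_+(P/\bar P)\le\sqrt{5\eta}\,\big(1+\log(1/\eta)+3D^3\big)\le c\varepsilon^2.$$

Mix the densities $\bar P$ with the weights of $f_\circ$. The result $\bar F$ belongs to the family $\{F_A\}$. By joint convexity of $a\log_+(a/b)$, we have $\mathbb E_{f_\circ}\log_+(f_\circ/\bar F)\le c\varepsilon^2$.

*Estimation.* Let $G$ index the samples drawn from $f_\circ$. Every other sample changes a difference of objective values in (3) by at most $\log(2/\xi)$. Compare $F_{\hat A}$ with $\bar F$ and apply Markov's inequality twice. With probability at least $0.99$, we have $|G|\ge n/2$ and

$$\sum_{i\in G}\log\frac{F_{\hat A}+\xi H}{f_\circ}(x_i)\ge-400c\varepsilon^2n.\tag{21}$$

Take a $\xi$-net of the feasible set in operator norm, of size at most $(3/\xi)^{N^2}$. The net point $A$ nearest to $\hat A$ satisfies $|F_A-F_{\hat A}|\le\xi H$. So (21) also holds with numerator $u_A=F_A+2\xi H$.

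Consider any net point with $\|F_A-f_\circ\|_1\ge\varepsilon/2$. For small $c$, it has $\|\sqrt{u_A}-\sqrt{f_\circ}\|_2\ge\varepsilon/9$. Therefore

$$\int\sqrt{u_Af_\circ}\le1+\xi N-\varepsilon^2/162\le1-\varepsilon^2/200.$$

Given $G$ with $|G|\ge n/2$, Markov's inequality shows that $u_A$ satisfies (21) with probability at most $\exp(200c\varepsilon^2n-\varepsilon^2n/400)$. For $n\ge CN^2\varepsilon^{-2}\log(3/\xi)$, a union bound excludes all such net points with probability $0.99$. Hence

$$\|F_{\hat A}-f\|_1\le\xi N+\varepsilon/2+2\theta\le\varepsilon.\qquad\square$$

### G. Accuracy of the Convex Programs

The proofs treat three convex programs as solved exactly. Approximate solutions suffice, whatever the edge weights.

- In Lemma 3, pairs with $\|Y_i-Y_j\|^{2t}>n^2\sigma^{2t}$ have no weight under $w^*$ and can be deleted. Weights close to the diagonal are then strictly feasible.
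- In (19), write $X$ as a sum of positive semidefinite $2\times2$ blocks, in orthonormal bases of the transformed coordinate planes. A small perturbation of $(Z_*,L)$ is strictly feasible, and we may impose $\|Z\|_{\mathrm F}\le\lambda\sqrt r+1$.
- In (3), the objective is $(n/\xi)$-Lipschitz.

In each case the inner radius, the outer radius and the relevant derivatives of the objective have quasi-polynomial bounds. The ellipsoid method therefore reaches any quasi-polynomially small error within the stated time. Such an error changes only the constants in (18), (20) and (21).
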